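# THE EXACT PENALTY RATE FOR DETERMINING THE NUMBER OF FACTORS UNDER NONLINEAR DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A penalized least squares criterion avoids spurious factors when its penalty exceeds the largest eigenvalue of the idiosyncratic Gram matrix. We find the exact worst-case order of this eigenvalue over triangular arrays of errors with bounded eighth moments, bounded covariance eigenvalues, the Bai–Ng fourth moment condition on cross products, and memory of length $L$. No linear structure is assumed, and $N$ and $T$ may diverge at any relative rate. The order is
$$N+T+N^{1/2}T^{1/4}L^{3/4}+\frac{N\log L}{\log\{2+(N/T)\log L\}}.$$
For strong factors, this gives a necessary and sufficient condition on the penalty. The Bai–Ng condition turns out to be insufficient even under geometric mixing. It becomes sufficient there once the exponent four is replaced by any larger number. If the average error variance is bounded below, the standard logarithmic criteria are consistent under $\beta$-mixing at rate $k^{-2}$, and can fail at every slower polynomial rate. The main tool is a dimension-free inequality for adapted positive semidefinite matrices.

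JEL Classification: C13, C33, C38

## 1 Introduction

Empirical work with a large factor model usually starts by choosing the number of factors, often with the criteria of Bai and Ng (2000, 2002). Their theory is attractive because it asks so little. The errors may be dependent in both directions, subject only to moment bounds, and the relative size of $N$ and $T$ is free. Their main theorem states that a penalty $g$ per factor is consistent whenever
$$g\to0\quad\text{and}\quad \min(N,T)\,g\to\infty. \tag{1}$$

The proof has a known gap: two projection matrices are interchanged in its Lemma 4. The argument needs the spectral norm of the $T\times N$ error matrix to satisfy
$$\|e\|^2=O_p(N+T). \tag{2}$$
An erratum (Bai and Ng, 2006) secures (2) by assuming that $e$ is a matrix of independent shocks multiplied on each side by a fixed matrix. Onatski (2010) and Ahn and Horenstein (2013) use the same structure. It is restrictive, since it gives every series the same autocorrelations. Moon and Weidner (2015) and Bai and Ng (2023) take (2) as a high-level assumption. Tavakoli, Nisol and Hallin (2019), in line with Amengual and Watson (2007), keep weak assumptions on the errors but require a heavier penalty. These remedies leave open which penalties work when the dependence is weak but otherwise unstructured.

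This paper answers that question. We keep the moment conditions of Bai and Ng, bound the covariance eigenvalues as in Chamberlain and Rothschild (1983), and summarize serial dependence by a memory length $L$. There are three main findings.

1. We obtain the exact worst-case order of $\|e\|^2$ for every $(N,T,L)$, and hence a necessary and sufficient condition on $g$. When $N=T$, condition (1) suffices if and only if $L$ is bounded.
2. Suppose that the moment bound on cross products holds with an exponent above four. Then (2) holds, and (1) suffices, under geometric strong mixing or geometric near-epoch dependence. With exponent four, both conclusions are false.
3. The logarithmic penalties used in practice remain consistent under $\beta$-mixing at rate $k^{-2}$, provided the average error variance is bounded below. The exponent two cannot be lowered.

The random matrix bounds known to us do not give the sharp order. Latała (2005) requires independent entries. Rudelson (1999), Tropp (2011) and Minsker (2017) allow general dependence within a period, but lose the logarithm of an ambient or effective dimension. Srivastava and Vershynin (2013), Tikhomirov (2018), Chafaï and Tikhomirov (2018) and Fan, Ma, Paquette and Wang (2026) avoid that loss for independent periods. They restrict all linear or all quadratic forms of the error vector, which our assumptions do not. The sharp bounds of Brailovskaya and van Handel (2024) require independent summands that are small relative to their sum. Here a single period can be as large as the sum, up to a constant.

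Our method adapts the barrier argument of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin applied to random samples. Those papers track the trace of a resolvent. We track its fourth tensor power, which can be made a supermartingale and pairs exactly with the Bai–Ng fourth moment condition.

Section 2 gives the assumptions. Section 3 bounds the idiosyncratic eigenvalues, and Section 4 characterizes the valid penalties. Section 5 describes designs that attain the bound. Section 6 concludes, and the Appendix contains the proofs.

## 2 Preliminaries

The $T\times N$ data matrix is
$$X=F\Lambda'+e,$$
where $F$ is $T\times r$ and $\Lambda$ is $N\times r$. Row $t$ of $e$ is $e_t'=(e_{1t},\dots,e_{Nt})$. Put
$$\Omega_t=E\,e_te_t',\qquad \Gamma=E(ee')/N,\qquad Z=ee'-E(ee').$$
We write $s_k(A)$ for the $k$th largest singular value, $\|A\|=s_1(A)$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

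Limits are taken along an arbitrary sequence with $\min(N,T)\to\infty$. The distribution of the panel may change along the sequence. The constant $M\ge1$ does not. The letters $C$ and $c$ denote positive constants that do not depend on $N$, $T$ or $L$. We refer to the assumptions of Bai and Ng as BN-A to BN-D.

**Assumption A: Factors and Loadings**

The number $r$ is fixed, and $F'F/T$ and $\Lambda'\Lambda/N$ converge in probability to positive definite matrices.

**Assumption B: Moments of the Idiosyncratic Errors**

1. $Ee_{it}=0$ and $Ee_{it}^8\le M$.
2. $\|\Omega_t\|\le M$ for all $t$, and $\|\Gamma\|\le M$.
3. $E|N^{-1/2}Z_{st}|^4\le M$ for all $s,t$.

**Assumption C: Memory of Length $L$**

The integer $L\in[1,T]$ may depend on $(N,T)$. The vectors $e_t$ are adapted to a filtration $(\mathcal F_t)$ that is trivial for $t\le0$. For all $s\le t$ and every product $\xi$ of the form $e_{is}e_{js}$ or $e_{is}e_{js}e_{kt}e_{lt}$,
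$$E\,\big|E(\xi\mid\mathcal F_{s-L})-E\xi\big|\le (NT)^{-10}.$$

Conditions B1 and B3 are BN-C1 and BN-C5. Condition B2 replaces BN-C2 to BN-C4, which bound the *average* absolute row sums of the time, cross-section and joint covariance matrices. Some change of this kind is unavoidable. Let $e_{it}=\varepsilon_{it}+v_t1\{i\text{ is a perfect square}\}$, with all shocks independent standard normal. This array satisfies BN-C, yet $\|e\|^2$ is at least of order $T\sqrt N$, because the errors contain a weak factor. Condition B2 excludes such examples. We do not restrict the dependence between factors and errors, so BN-D is not needed.

Assumption C is vacuous for $L=T$, and holds with $L=m+1$ for $m$-dependent errors. Let $\alpha(k)$ and $\beta(k)$ be the strong mixing and absolute regularity coefficients of the vector sequence $(e_t)$. Thus $\beta(k)$ is the largest total variation distance, over $s$, between the joint law of $\{(e_t)_{t\le s},(e_t)_{t\ge s+k}\}$ and the product of its marginals. We also consider the conditions
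$$(\mathrm G)\quad \alpha(k)\le M\exp(-k/M),\qquad\qquad(\mathrm P_a)\quad\beta(k)\le Mk^{-a},\quad a>0.$$

Under B1, the covariance inequality of Davydov (1968) bounds the left side in Assumption C by $C\alpha(L)^{1/2}$. Hence (G) implies Assumption C with $L=O(\log NT)$. The same holds, by Hölder's inequality, under geometric near-epoch dependence. By this we mean that, for every $k$, each $e_{it}$ is within $M\exp(-k/M)$ in $L^8$ norm of a function of the latest $k$ terms of an independent sequence of vector shocks.

As an example, let $e_{it}=\sigma_{it}\varepsilon_{it}$, where the volatilities have bounded eighth moments and are independent of the i.i.d. normal shocks. Assumption B then holds if $N^{-1/2}\sum_i(\sigma_{it}^2-E\sigma_{it}^2)$ has a bounded fourth moment. No ordering of the series, and no model of volatility spillovers, is required.

## 3 The largest idiosyncratic eigenvalue

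We begin with a general inequality. Write $E_{t-1}$ for conditional expectation given the past.

**Theorem 1** *Let $A_1,\dots,A_n$ be adapted positive semidefinite random matrices with $\operatorname{rank}A_t\le L$ and $\|A_t\|\le u$. Suppose that $E_{t-1}(A_t\otimes A_t)\preceq K_t$ for nonrandom matrices $K_t$. Then there is a random index set $J$, with $1\{t\in J\}$ adapted, such that*
$$\sum_{t\notin J}A_t\preceq\frac32\sum_{t=1}^nE_{t-1}A_t+50uI\quad\text{a.s.},\qquad E|J|\le\frac{L}{u^4}\Big\|\sum_{t=1}^nK_t\Big\|_F^2 .$$

The dimension does not appear. To interpret the last term, let $x_t$ be independent vectors and $(\tilde x_t)$ an independent copy of the sequence. Applying the theorem to $x_tx_t'1\{\|x_t\|^2\le u\}$ and integrating over $u$ gives
$$E\Big\|\sum_tx_tx_t'\Big\|\le\frac32\Big\|\sum_tEx_tx_t'\Big\|+C\,E\max_t\|x_t\|^2+C\Big\{\sum_{s,t}E(x_s'\tilde x_t)^4\Big\}^{1/4}.$$
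The logarithm in Rudelson's inequality has been replaced by a fourth moment of inner products, which is what B3 controls.

Define
$$\rho=N^{1/2}T^{1/4}L^{3/4},\qquad h(L)=\frac{\log L}{\log\{2+(N/T)\log L\}},\qquad b(L)=N+T+\rho+Nh(L).$$

**Theorem 2** *Suppose that Assumption B holds.*

*(a) Under Assumption C, $\|e\|^2=O_p(b(L))$.*

*(b) The same bound holds with $L=\lceil\log T\rceil$ under* (G)*, and with $L=\lceil T^{1/(1+a)}\rceil$ under $(\mathrm P_a)$.*

*(c) Suppose that $E|N^{-1/2}Z_{st}|^p\le M$ for all $s,t$ and some fixed $p>4$, and that Assumption C holds with $L=O\big((N+T)^{(p-4)/(10p)}\big)$. Then $\|e\|^2=O_p(N+T)$.*

Part (c) is a primitive condition for (2). Its memory requirement holds for all $(N,T)$ under (G) or geometric near-epoch dependence. By the triangle inequality, each bound also passes from $e$ to $\sum_jP_jeQ_j$ whenever $\sum_j\|P_j\|\|Q_j\|$ is bounded. Linear filters in either direction can therefore be added.

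## 4 Choosing the penalty

The least squares fit with $k$ factors leaves the residual variance $V(k)=(NT)^{-1}\sum_{j>k}s_j(X)^2$. For a nonrandom penalty $g=g(N,T)\ge0$, let $\hat k$ be the smallest minimizer of
$$V(k)+kg,\qquad 0\le k\le kmax.$$
Fix $1\le r<kmax$ and the sequence of sample sizes. We call an estimator *consistent over a class* if it equals $r$ with probability tending to one for every sequence of models in the class, whatever the value of $M$.

**Theorem 3** *(a) The estimator $\hat k$ is consistent over the class defined by Assumptions A, B and C if and only if*
$$g\to0\quad\text{and}\quad NTg/b(L)\to\infty. \tag{3}$$

*(b) The same is true when Assumption C is replaced by* (G) *or $(\mathrm P_a)$, with $L$ as in Theorem 2(b).*

*(c) Over the class defined by Assumption A and the conditions of Theorem 2(c), $\hat k$ is consistent if and only if (1) holds.*

*In each case the condition remains necessary if the models must also satisfy BN-A to BN-D and have serially uncorrelated errors.*

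The sufficiency proof also covers weak factors and a growing $r\le kmax$. Assumption A and $g\to0$ may be replaced by $s_r(F\Lambda')^2/(NTg)\to\infty$ in probability.

Table 1 evaluates the condition for square panels.

**Table 1: Order that $NTg$ must dominate under Assumption B, for $N=T$**

| Serial dependence | Exact order |
|---|---|
| $m$-dependent, $m$ fixed | $N$ |
| (G), with exponent $p>4$ in B3 | $N$ |
| (G) | $N\log\log N/\log\log\log N$ |
| $(\mathrm P_a)$, $a\ge2$ | $N\log N/\log\log N$ |
| $(\mathrm P_a)$, $0<a<2$ | $N^{3(a+2)/(4a+4)}$ |
| unrestricted | $N^{3/2}$ |

The three $PC_p$ criteria of Bai and Ng minimize $V(k)+kV(kmax)g$. The three $IC_p$ criteria of their published paper minimize $\log V(k)+kg$. In all six, $NTg$ is of order $(N+T)\log\min(N,T)$. The eigenvalue ratio estimator of Ahn and Horenstein (2013) maximizes $s_k(X)^2/s_{k+1}(X)^2$ over $1\le k\le kmax$.

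**Corollary 1** *Consider any class in Theorem 3(a) or 3(b), with the added requirement that $E\|e\|_F^2\ge NT/M$.*

*(a) Each $PC_p$ and $IC_p$ criterion is consistent over the class if and only if $\rho=o\big((N+T)\log\min(N,T)\big)$.*

*(b) In particular, these criteria are consistent for all sequences $(N,T)$ under* (G) *or $(\mathrm P_2)$. For $N=T$ and any $a<2$, they are not consistent over $(\mathrm P_a)$.*

*(c) The eigenvalue ratio estimator is consistent over the class whenever $L=o(T)$, and hence under $(\mathrm P_a)$ for every $a>0$.*

Under (1), the logarithm in the standard penalties looks like an arbitrary slowly diverging factor. Table 1 shows that almost all of it is needed. For $N=T$, a factor $(\log N)^{1-\epsilon}$ is too small for every polynomial mixing class.

## 5 Least favorable designs

The term $N+T$ in $b(L)$ is attained by Gaussian white noise. The other two terms come from the following designs, which we analyze exactly in the Appendix.

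In both, the sample is cut into blocks of consecutive periods, and each block is *active* with a small probability $\pi$. The vectors $\varepsilon_t$ are $N(0,I_N)$ and the scalars $v_t$ are fair random signs. All random choices are independent. Outside active blocks, including any periods left over at the end, $e_t=\varepsilon_t$.

**Design 1: A rare episode.** There are $n=\lfloor T/L\rfloor$ blocks of length $L$, and $\pi=1/n$. Block $j$ has a vector $w_j$ of $N$ fair random signs. If the block is active, then
$$e_t=\varepsilon_t+\sqrt\delta\,v_tw_j,\qquad\delta=z\,n^{1/4}N^{-1/2},$$
where $z\ge1$ is a constant. One episode produces an eigenvalue of order $\rho$.

**Design 2: Repeated industry shocks.** There are $n=\lfloor T/\ell\rfloor$ blocks of length $\ell$, where $\ell^2\le N$. Form $\ell$ disjoint industries of $\lfloor N/\ell\rfloor$ series each. Let $w_m$ be the indicator vector of industry $m$, rescaled so that $\|w_m\|^2=N$. A block receives each label $m\le\ell$ with probability $\ell/N$ and is otherwise inactive, so $\pi=\ell^2/N$. In a block with label $m$,
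$$e_t=v_t\big(\varepsilon_t-\bar\varepsilon+w_m/\sqrt\ell\big),$$
where $\bar\varepsilon$ is the block average of $\varepsilon_t$. Each active block adds $N$ to the Gram matrix in the direction of its industry. The busiest industry is hit about $h(\ell)$ times. This embeds the familiar balls-in-bins example for matrix Chernoff bounds in a panel that satisfies B3.

**Proposition 1** *Fix an integer $q\ge1$ and a sequence $(N,T,L)$. There are serially uncorrelated errors satisfying Assumptions B, C and BN-C such that, along a subsequence,*
$$P\{s_q(e)^2\ge c\,b(L)\}\ge c .$$
*They satisfy* (G) *if $L=\lceil\log T\rceil$, and $(\mathrm P_a)$ if $L=\lceil T^{1/(1+a)}\rceil$.*

## 6 Concluding Remarks

With bounded covariance eigenvalues and geometrically fading memory, the Bai–Ng moment conditions are just short of what their theorem requires. Any increase in the exponent of B3 restores it, without a linear model for the errors. At exponent four, or under slower mixing, $b(L)$ gives the exact correction.

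The results concern orders of magnitude, not optimal constants. The lower bounds use triangular arrays and apply to the penalized criteria, not to every possible estimator. The sharp exponent two is proved for $\beta$-mixing. We do not know whether it is also sufficient under strong mixing.

## Appendix

We use three elementary facts about $h$ and $b$.

(F1) The function $y/\log(2+y)$ is increasing, so $h$ is increasing. Also $h(x^\gamma)\ge\gamma h(x)$ for $0<\gamma\le1$. Changing $N$, $T$ or $L$ by a bounded factor changes $b$ by a bounded factor.

(F2) If $N\ge T^2$, then $b(T)\le CN$. If $T\ge N^2$, then $Nh(T)\le CT$.

(F3) $Nh(T)=o\big((N+T)\log\min(N,T)\big)$. For $T\le N$, use $h(T)\le\log T/\log(2+\log T)$. For $T>N\ge3$, write $Nh(T)=Ty/\log(2+y)$ with $y=(N/T)\log T\le\log N$. It follows that $b(L)=o(NT)$.

### Proof of Theorem 1

Set $G_0=I/(40u)$. Given $G=G_{t-1}\succ0$, put $t$ in $J$ if $\|G^{1/2}A_tG^{1/2}\|>1/20$. Define
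$$A_t^\circ=A_t1\{t\notin J\},\quad U=G^{1/2}A_t^\circ G^{1/2},\quad\bar U=E_{t-1}U,\quad W=U-1.1\,\bar U,$$
$$G_t=G^{1/2}(I+W)G^{1/2}.$$
Since $0\preceq U,\bar U\preceq I/20$, the eigenvalues of $W$ lie in $[-0.055,0.05]$. Thus $G_t$ is positive definite and bounded.

*Step 1: The sum outside $J$.* On this interval, $(1+w)^{-1}\le1-w+1.1w^2$. Moreover,
$$W^2\preceq2U^2+2.42\,\bar U^2\preceq0.1\,U+0.121\,\bar U.$$
Hence $(I+W)^{-1}\preceq I-0.89\,U+1.24\,\bar U$, which means that
$$G_t^{-1}\preceq G_{t-1}^{-1}-0.89A_t^\circ+1.24E_{t-1}A_t^\circ .$$
Summing over $t$ and using $G_n^{-1}\succ0$ proves the first assertion.

*Step 2: The fourth tensor power is a supermartingale.* We have $E_{t-1}W=-0.1\,\bar U$ and
$$E_{t-1}W^2=E_{t-1}U^2-0.99\,\bar U^2\preceq0.05\,\bar U.$$
Since $(1+w)^4\le1+4w+7w^2$ on the same interval,
$$E_{t-1}(I+W)^4\preceq I-0.4\,\bar U+0.35\,\bar U\preceq I.$$
For $P\succeq0$, diagonalization and the arithmetic–geometric mean inequality give
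$$P^{\otimes4}\preceq\tfrac14\big(P^4\otimes I\otimes I\otimes I+\dots+I\otimes I\otimes I\otimes P^4\big).$$
Thus $E_{t-1}(I+W)^{\otimes4}\preceq I$. Conjugating by $(G^{1/2})^{\otimes4}$ shows that $Q_t=E\,G_t^{\otimes4}$ satisfies
$$0\preceq Q_t\preceq Q_{t-1},\qquad Q_0=(40u)^{-4}I. \tag{4}$$

*Step 3: The size of $J$.* Consider the martingale
$$R_t=\sum_{s\le t}G_{s-1}(A_s^\circ-E_{s-1}A_s^\circ)G_{s-1}.$$
The recursion gives $G_t\preceq G_0+R_t$. If $t\in J$, then $\|A_t^{1/2}G_{t-1}A_t^{1/2}\|>1/20$, while $A_t^{1/2}G_0A_t^{1/2}\preceq I/40$. Therefore
$$\frac1{1600}<\|A_t^{1/2}R_{t-1}A_t^{1/2}\|_F^2=(\operatorname{vec}R_{t-1})'(A_t\otimes A_t)\operatorname{vec}R_{t-1}.$$
Let $H_s=G_{s-1}\otimes G_{s-1}$ and $d_s=H_s\operatorname{vec}A_s^\circ$. Martingale increments are orthogonal and $K_t\succeq0$ is nonrandom, so
$$P(t\in J)\le1600\,E\big[(\operatorname{vec}R_{t-1})'K_t\operatorname{vec}R_{t-1}\big]\le1600\sum_{s<t}E\,d_s'K_td_s .$$

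If $A\succeq0$ has rank at most $L$, then $(\operatorname{tr}AP)^2\le L\|A^{1/2}PA^{1/2}\|_F^2$ for every matrix $P$. Equivalently, $(\operatorname{vec}A)(\operatorname{vec}A)'\preceq L\,A\otimes A$. Hence $E_{s-1}d_sd_s'\preceq LH_sK_sH_s$. With $k_t=\operatorname{vec}K_t$, this gives
$$E\,d_s'K_td_s\le L\,E\operatorname{tr}(K_tH_sK_sH_s)=L\,k_t'Q_{s-1}k_s .$$
Put $\kappa_s=\sum_{t>s}k_t$. Since $\kappa_{s-1}=\kappa_s+k_s$, (4) implies
$$2\kappa_s'Q_{s-1}k_s\le\kappa_{s-1}'Q_{s-1}\kappa_{s-1}-\kappa_s'Q_s\kappa_s .$$
The right side telescopes. Consequently
$$E|J|\le1600L\sum_s\kappa_s'Q_{s-1}k_s\le800L(40u)^{-4}\|\kappa_0\|^2\le Lu^{-4}\Big\|\sum_tK_t\Big\|_F^2.\qquad\blacksquare$$

Theorem 2 requires two lemmas. The first combines the supermartingale of Tropp (2011) with a device of Minsker (2017). We include its proof for completeness.

**Lemma 1** *Let $A_t\succeq0$ be adapted with $\|A_t\|\le u$. Put $S=\sum_tA_t$ and $\bar S=\sum_tE_{t-1}A_t$. For $\theta>0$ and $y\ge2$,*
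$$P\big\{\theta S-(\exp\theta-1)\bar S\not\preceq uyI\big\}\le2\exp(\theta-y)\,E\operatorname{tr}S/u .$$
*In particular, suppose that $u=2MN$, that $\bar S\preceq(M+1)TI$, and that $E\operatorname{tr}S/u\le Cx^5(1+T/N)^2$ for some $x\ge1$. Then*
$$\|S\|=O_p\big(N+T+Nh(x)\big). \tag{5}$$

**Proof** Rescale so that $u=1$. Let $Y_t$ be the partial sums of $\theta A_t-(\exp\theta-1)E_{t-1}A_t$. From $\exp(\theta A_t)\preceq I+(\exp\theta-1)A_t$ we get
$$\log E_{t-1}\exp(\theta A_t)\preceq(\exp\theta-1)E_{t-1}A_t.$$
By Lieb (1973), the map $P\mapsto\operatorname{tr}\exp(H+\log P)$ is concave on positive definite matrices for every symmetric $H$. Jensen's inequality therefore shows that $\operatorname{tr}\exp Y_t$ is a supermartingale.

Let $\phi(w)=\exp(w)-1-w\ge0$. Then $E\operatorname{tr}\phi(Y_n)\le-E\operatorname{tr}Y_n\le\exp(\theta)E\operatorname{tr}S$. Since $\phi(w)\ge\exp(y)/2$ for $w\ge y\ge2$, Markov's inequality gives the first claim.

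For (5), take $\theta=\log\{2+(N/T)\log x\}$ and $y=\theta+5\log x+2T/N+z$, with $z\ge2$. Outside an event of probability $2C\exp(-z)$,
$$\theta\|S\|\le(M+1)(T+N\log x)+2MNy.$$
Divide by $\theta\ge\log2$. $\blacksquare$

**Lemma 2** *Let Assumptions B and C hold, and let $\tilde e$ be an independent copy of $e$. Then $E(e_s'\tilde e_t)^4\le CN^3$ for all $s,t$, and $E(e_s'\tilde e_t)^4\le CN^2$ if $|s-t|\ge L$.*

**Proof** By B1, $E\|e_t\|^8\le CN^4$. By B2, $E\|e_t\|^2\le MN$. On the event $\{\|e_t\|^2>2MN\}$ we have $Z_{tt}>MN$ and $\|e_t\|^2\le2Z_{tt}$. Hence B3 gives
$$E\|e_t\|^41\{\|e_t\|^2>2MN\}\le4EZ_{tt}^4/(MN)^2\le C.$$
Splitting according to whether both squared norms are at most $2MN$ yields
$$E(e_s'\tilde e_t)^4\le4M^2N^2\operatorname{tr}(\Omega_s\Omega_t)+CN^2\le CN^3 .$$

Now let $t\ge s+L$. Let $D\in\mathcal F_s$ be the event that every product of two or four entries of $e_t$ has conditional mean, given $\mathcal F_s$, within $N^{-2}$ of its mean. Assumption C and Markov's inequality give $P(D^c)\le2N^{-4}$. Expanding the inner products shows that
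$$\big|E(e_s'e_t)^d1_D-E(e_s'\tilde e_t)^d1_D\big|\le CN^{d-2},\qquad d=2,4.$$
By the Cauchy–Schwarz inequality,
$$E(e_s'e_t)^21_{D^c}\le C,\qquad E(e_s'\tilde e_t)^41_{D^c}\le E\|e_s\|^41_{D^c}\cdot E\|e_t\|^4\le CN^2.$$
The case $d=2$ now gives $E(e_s'e_t)^2\le\operatorname{tr}(\Omega_s\Omega_t)+C\le CN$. So $|Ee_s'e_t|\le C\sqrt N$, and B3 implies $E(e_s'e_t)^4\le CN^2$. The case $d=4$ completes the proof. $\blacksquare$

### Proof of Theorem 2

*Step 1: Blocks.* Split the periods into $n=\lceil T/L\rceil\le2T/L$ consecutive blocks $I_j$ of length $L$, the last possibly shorter. Put $A_j=\sum_{t\in I_j}e_te_t'$, so that $\|e\|^2=\|\sum_jA_j\|$. It suffices to treat odd and even $j$ separately. From now on $j$ ranges over one parity, and $E_j^-$ denotes expectation given $\mathcal F_{(j-2)L}$.

Let $D_j$ be the event that $|E_j^-\xi-E\xi|\le(NT)^{-2}$ for every product $\xi$ in Assumption C with dates in $I_j$. There are at most $2N^4L^2$ such products per block, so
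$$\sum_jP(D_j^c)\le4N^4T^2(NT)^{-8}\to0 .$$
The spectral norm of a square matrix is at most its dimension times its largest absolute entry. Hence, on $D_j$,
$$E_j^-A_j\preceq(M+1)|I_j|\,I,\qquad E_j^-(A_j\otimes A_j)\preceq K_j:=E(A_j\otimes A_j)+I. \tag{6}$$
Let $\tilde A_k$ be formed from the copy $\tilde e$. Since $\operatorname{tr}A_j\tilde A_k$ is a sum of at most $L^2$ terms $(e_s'\tilde e_t)^2$, Lemma 2 gives
$$\begin{aligned}\Big\|\sum_jK_j\Big\|_F^2&\le2\sum_{j,k}E(\operatorname{tr}A_j\tilde A_k)^2+2n^2N^2\\&\le2L^2\sum_{s,t}E(e_s'\tilde e_t)^4+2T^2N^2\le CL^3N^2T(N+T).\end{aligned} \tag{7}$$
Replace $A_j$ by $A_j1_{D_j}$, keeping $K_j$ unchanged. This changes nothing with probability tending to one. Since $D_j\in\mathcal F_{(j-2)L}$, (6) now holds almost surely. In particular, $\sum_jE_j^-A_j\preceq(M+1)TI$.

Set $u=2MN$. Write $A_j=A_j^{\rm lo}+A_j^{\rm hi}$, where $A_j^{\rm hi}$ is the part of the spectral decomposition with eigenvalues above $u$.

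*Step 2: Large eigenvalues.* The nonzero eigenvalues of $A_j$ are eigenvalues of $N\Gamma_j+Z_j$, where the subscript denotes the principal submatrix on $I_j$. If $k$ of them exceed $x\ge u$, then by Weyl's inequality $k$ eigenvalues of $Z_j$ exceed $x/2$. Hence $k\le16\|Z_j\|_F^4/x^4$. By B3,
$$\sum_jE\|Z_j\|_F^4\le nL^4MN^2\le2M\rho^4.$$
Counting over all blocks, we conclude that for every $x>0$,
$$E\,\#\{\text{eigenvalues above }\max(x,u)\}\le32M(\rho/x)^4. \tag{8}$$

Fix $z>1$ and put $x_m=2^{-m}z\rho$ for $m\ge0$. By (8), all $\|A_j^{\rm hi}\|\le x_0$ outside an event of probability $Cz^{-4}$. Let $S_m$ be the sum over $j$ of the parts of $A_j^{\rm hi}$ with eigenvalues in $(x_{m+1},x_m]$. Let $\bar S_m$ be the sum of their conditional means. Again by (8), $E\operatorname{tr}S_m/x_m\le C16^mz^{-4}$.

Lemma 1 with $\theta=1$ and $y=2+3m$ gives
$$S_m\preceq2\bar S_m+(2+3m)x_mI$$
outside an event of probability $C16^m\exp(-3m)z^{-4}$. These probabilities are summable because $\exp(3)>16$. Also $\sum_m\bar S_m\preceq(M+1)TI$. With probability at least $1-Cz^{-4}$, therefore,
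$$\Big\|\sum_jA_j^{\rm hi}\Big\|\le2(M+1)T+10z\rho. \tag{9}$$

*Step 3: Part (a).* We have $A_j^{\rm lo}\otimes A_j^{\rm lo}\preceq A_j\otimes A_j$, so Theorem 1 applies to the matrices $A_j^{\rm lo}$. By (7), it gives a set $J$ with
$$\Big\|\sum_{j\notin J}A_j^{\rm lo}\Big\|\le C(N+T),\qquad E|J|\le CL^4(1+T/N)^2.$$
The matrices $A_j^{\rm lo}1\{j\in J\}$ are adapted and have trace at most $Lu$. Their sum thus satisfies (5) with $x=L$. Together with (9), this proves (a).

*Step 4: Part (c).* Apply Theorem 1 to the same matrices, but with the larger bound $2M(N+T)$ in place of $u$. The sum outside $J$ still has norm $O(N+T)$, and (7) now gives $E|J|\le CL^4$. The blocks in $J$ therefore contain a set $\mathcal T$ of $O_p(L^5)$ periods.

The $p$th moment bound gives $\max_{s,t}|Z_{st}|=O_p(N^{1/2}T^{2/p})$. The norm of $\sum_{t\in\mathcal T}e_te_t'$ equals that of the principal submatrix of $N\Gamma+Z$ on $\mathcal T$. Hence
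$$\Big\|\sum_{j\in J}A_j^{\rm lo}\Big\|\le MN+|\mathcal T|\max_{s,t}|Z_{st}|=MN+O_p\big(L^5(N+T)^{1/2+2/p}\big)=O_p(N+T).$$
The restriction on $L$ also gives $\rho=O(N+T)$. With (9), this proves (c).

*Step 5: Part (b).* Under (G), part (a) applies with $L=\min(T,\lceil C\log NT\rceil)$. If $N\le T^2$, this is $O(\log T)$ and (F1) gives the claim. If $N>T^2$, use (F2).

Under $(\mathrm P_a)$, let $L=\lceil T^{1/(1+a)}\rceil$ and use blocks of length $\min(T,z'L)$, where $z'$ is a large integer. Apply the definition of $\beta$ once per block. The joint law of the blocks of one parity is then within total variation distance
$$\frac{2T}{z'L}\,\beta(z'L)\le\frac{2M}{z'}$$
of the product of their marginal laws. Under the product law, the conditional means of the $A_j$ sum to at most $MTI$. Step 2 uses only this bound and the marginal laws, so (9) holds with the new block length.

For the remaining part, $E\operatorname{tr}\sum_jA_j^{\rm lo}/u\le T$, so (5) applies with $x=T$. By (F1), $h(T)\le(1+a)h(L)$. Thus the sum is $O_p(b(L))$ under the product law for each fixed $z'$. Since $2M/z'$ is arbitrarily small, (b) follows. $\blacksquare$

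### Proof of Proposition 1

First let $q=1$. After passing to a subsequence, one of three cases holds.

*Case 1: $N+T\ge c\,b(L)$.* Take Gaussian white noise. Then $\|e\|^2\ge\|e\|_F^2/\min(N,T)\ge(N+T)/4$ with probability tending to one.

*Case 2: $\rho\ge c\,b(L)$.* Take Design 1. Its entries are centered and uncorrelated, with variances at most $1+\pi\delta\le1+zN^{-1/2}$. This gives B2 and BN-C2 to BN-C4. Condition B1 holds because $\pi\delta^4=z^4N^{-2}$.

To check B3, expand $e_s'e_t$ into four terms.

- The centered Gaussian product has fourth moment $O(N^2)$.
- Each cross term has fourth moment at most $3\pi\delta^2N^2\le3z^2N$.
- The product of the episode terms has fourth moment at most $\pi\delta^4N^4=z^4N^2$.

So B3 holds. Assumption C holds because the blocks are independent.

With probability at least $1/2$, some block is active. Let $j$ be the first such block. Multiply $e$ on the left by the unit vector with entries $v_t/\sqrt L$ on this block, and on the right by $w_j/\sqrt N$. The result is $\sqrt{\delta NL}$ plus a standard normal variable independent of the activations. Hence
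$$P\{\|e\|^2\ge z\rho/2\}\ge P\{\|e\|^2\ge\delta NL\}\ge1/4. \tag{10}$$

*Case 3: $Nh(L)/b(L)\to1$.* Then $h(L)/(1+T/N)\to\infty$. So $L\to\infty$, and $T\le N^2$ eventually by (F2). Take Design 2 with $\ell=\lfloor L^{1/8}\rfloor\le N^{1/4}$. By (F1), $h(\ell)\ge h(L)/9$ eventually.

The entries of $w_m/\sqrt\ell$ are at most $\sqrt2$. The signs $v_t$ make the errors centered and serially uncorrelated. So B1 holds. For periods within a block,
$$\Omega_t=(1-\pi/\ell)I+N^{-1}\sum_mw_mw_m'.$$
Every $\Omega_t$ is thus dominated entrywise by $I+N^{-1}\sum_mw_mw_m'$, whose row sums are at most two. This gives B2 and BN-C2 to BN-C4. Assumption C again follows from independence of the blocks.

Given the labels and signs, $e_s'e_t$ is a sum of $N$ independent terms with bounded fourth moments. Its conditional central fourth moment is therefore $O(N^2)$. Its conditional mean is as follows.

- If $s=t$, it is $N$. In an active block this is $N(1-1/\ell)+N/\ell$.
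- If $s\ne t$ lie in the same block, it is zero. In an active block this is $\pm(-N/\ell+N/\ell)$.
- Otherwise it is zero, unless $s$ and $t$ lie in two blocks with the same label, when it is $\pm N/\ell$.

The last event has probability at most $\ell^3/N^2$, and so contributes at most $N^2/\ell$ to the fourth moment. This proves B3.

Let $n_m$ be the number of blocks with label $m$. In each of them, $\sum_tv_te_t/\sqrt\ell=w_m$. Averaging over these blocks gives $\|e\|^2\ge N\max_mn_m$.

The count $n_m$ is binomial with mean $\nu=n\ell/N\in[T/(2N),T/N]$. Put $k=\lfloor h(\ell)/8\rfloor$. Then $k\to\infty$ and $k\le(\log\ell)/2\le n$, and
$$P(n_m\ge k)\ge\binom nk(\ell/N)^k(1-\ell/N)^n\ge(\nu/k)^k\exp(-2\nu).$$
Here $k/\nu\le(N/T)\log\ell$, so $k\log(k/\nu)\le(\log\ell)/8$. Also $\nu=o(h(\ell))=o(\log\ell)$. Hence $P(n_m\ge k)\ge\ell^{-1/4}$ eventually.

Multinomial counts satisfy $P(n_m<k\text{ for all }m)\le\prod_mP(n_m<k)$ (Mallows, 1968). The product is at most $(1-\ell^{-1/4})^\ell\to0$. Thus $\|e\|^2\ge Nk\ge c\,b(L)$ with probability tending to one.

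*Mixing rates.* In both designs, $\beta(k)=0$ when $k$ is at least the block length. At shorter lags, only a block containing both past and future periods creates dependence. Its law is within total variation distance $\pi$ of white noise, as are the laws of its two parts. So $\alpha(k)\le\beta(k)\le3\pi$.

Design 1 has $\pi\le2L/T$, and Design 2 has $\pi\le\ell^2T^{-1/2}$. If $L=\lceil\log T\rceil$, these are at most $C\exp(-L/2)$ and $C\exp(-\ell)$, respectively. If $L=\lceil T^{1/(1+a)}\rceil$, they are at most $CL^{-a}$ and $C\ell^{-a}$. This gives (G) and $(\mathrm P_a)$.

*General $q$.* Apply the construction with $\lfloor N/q\rfloor$ series, $\lfloor T/q\rfloor$ periods and memory $\min(L,\lfloor T/q\rfloor)$. Place $q$ independent copies along the diagonal of $e$, with zeros elsewhere. All the stated assumptions are preserved, and $s_q(e)$ is at least the smallest norm among the copies. Independence and (F1) complete the proof. $\blacksquare$

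### Proof of Theorem 3

Moving from $k-1$ to $k$ changes the criterion by $g-s_k(X)^2/(NT)$. Hence
$$\hat k=\#\{1\le k\le kmax:\ s_k(X)^2>NTg\}.$$
Weyl's inequalities give
$$s_r(X)\ge s_r(F\Lambda')-\|e\|,\qquad s_{r+1}(X)\le\|e\|,\qquad s_k(X)\ge s_{k+r}(e). \tag{11}$$

For sufficiency, Theorem 2 and (3) imply $\|e\|^2=o_p(NTg)$. Assumption A and $g\to0$ imply $s_r(F\Lambda')^2/(NTg)\to\infty$ in probability. By (11), $P(\hat k=r)\to1$. In part (c), the same argument applies with $N+T$ in place of $b(L)$.

For necessity, take i.i.d. standard normal factors independent of $e$, and bounded nonrandom loadings satisfying Assumption A. Then BN-A, BN-B and BN-D hold.

Suppose that $g\ge c$ along a subsequence. Take Gaussian white noise, and multiply the loadings and errors by a small constant. Then $V(0)<c$ with probability tending to one, so $\hat k=0$ along the subsequence.

Suppose instead that $NTg\le Cb(L)$ along a subsequence. Apply Proposition 1 to that subsequence with $q=2r+1$, and multiply the errors by a large constant. By (11), $s_{r+1}(X)^2>NTg$ with probability bounded away from zero along a further subsequence. On that event, $\hat k>r$. For part (c), use $L=1$ and the Gaussian errors of Case 1, which satisfy the moment condition for every $p$. $\blacksquare$

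### Proof of Corollary 1

By B3, $\|e\|_F^2/(NT)$ differs from its mean by $O_p(N^{-1/2})$. By (11),
$$\|e\|_F^2-(kmax+r)\|e\|^2\le NT\,V(kmax)\le NT\,V(r)\le\|e\|_F^2 .$$
Theorem 2 and (F3) give $\|e\|^2=o_p(NT)$. Also $V(0)=O_p(1)$. Hence $V(k)$ and $1/V(k)$ are $O_p(1)$ for every $k\le kmax$. Moreover,
$$\frac{s_k(X)^2}{NT\,V(k-1)}\le\log V(k-1)-\log V(k)\le\frac{s_k(X)^2}{NT\,V(k)}. \tag{12}$$

(a) If the stated condition holds, (F3) gives $b(L)=o(NTg)$. By (11) and (12), each criterion then decreases up to $k=r$ and increases afterwards, with probability tending to one.

If it fails, then $\rho\ge cNTg$ along a subsequence. Use $q=2r+1$ diagonal copies of Design 1. Their average variance tends to $1/q$ for every fixed $z$, so $V(r)\le1$ with probability tending to one. By (10) and (11), $s_{r+1}(X)^2\ge c'z\rho$ with probability at least $4^{-q}$, where $c'>0$ does not depend on $z$. For large $z$, every criterion prefers $r+1$ to $r$ when both events occur.

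(b) Under (G) or $(\mathrm P_2)$, $\rho=O(\sqrt{NT})=O(N+T)$. For $N=T$ and $a<2$, $\rho$ is of order $N^{3(a+2)/(4a+4)}$, and this exponent exceeds one.

(c) We have $s_{kmax+1}(X)^2\ge\max(N,T)V(kmax)$. So the eigenvalue ratios with $k>r$ are $O_p(b(L)/(N+T))$. Those with $k<r$ are $O_p(1)$. The reciprocal of the ratio at $k=r$ is $O_p(b(L)/(NT))$. It therefore suffices that $b(L)^2=o(NT(N+T))$. This follows from (F3) and from $\rho^2=o(NT^2)$, which holds when $L=o(T)$. $\blacksquare$
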